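# Binomial Rigidity – Match Counts Force Independent Signature Components for Weighted Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast weighted minwise hashing algorithms promise independent signature components. They are verified by checking that the number of matching components behaves like a binomial variable. We ask whether such a check can establish independence. For real weights it can, for any algorithm that treats element names symmetrically. On bags that give each element a fixed weight whenever it is present, the correct mean and variance force pairwise independence, and binomial counts force full independence. For unweighted sets this is false. For elements of integer weight $L$, the dependence that can remain hidden is of order exactly $1/L$. Finally, five explicit test cases bound the average pairwise dependence of any symmetric unbiased scheme.

## 1 Introduction

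Large collections of documents or images are commonly compared through short signatures. If two objects are bags $A$ and $B$ with finitely supported weight functions $w_A,w_B$ on a universe $D$, the quantity of interest is the weighted Jaccard similarity

$$J=\frac{\sum_d\min(w_A(d),w_B(d))}{\sum_d\max(w_A(d),w_B(d))}.$$

Minwise hashing [3] and its weighted versions [6, 10, 14] map a bag to a signature $(h_1(A),\dots,h_m(A))$ and estimate $J$ by $\hat J=C/m$, where

$$C(A,B)=\sum_{i=1}^m \mathbb 1\big(h_i(A)=h_i(B)\big)$$

is the match count. If the components are independent and each matches with probability $J$, then $C$ is binomial and $\hat J$ has mean squared error (MSE) $J(1-J)/m$.

Ertl's BagMinHash [10] was designed to be fast while keeping the components independent. It was verified by comparing its empirical MSE with $J(1-J)/m$ on synthetic pairs of bags. DartMinHash [6] was checked in a similar way. Both checks examine a consequence of independence, and the converse is far from clear. The count does not say which components match, every component is asked about the same two bags, and correlations of opposite signs can cancel. The converse matters as soon as more than two bags are involved, for example when two candidates are ranked against one query.

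### 1.1 Signatures with Dependent Components

Several schemes give up independence for speed or accuracy. Examples are densified one permutation hashing [20], fast similarity sketching [8], SuperMinHash [9], and C-MinHash [17]. Their analyses start from a known dependence and derive its effect on the estimator. To our knowledge, it has not been asked whether a dependence can have no effect on any match count.

### 1.2 Characterizations of Independence

For a single component, the collision probability is known to be restrictive. Broder and Mitzenmacher [4] showed that sampling schemes with collision probability $J$ come from random orders. Yellott [21] and Dagsvik [7] characterized exponential races among models with independent scores. Section 2 contains versions of these facts for our setting.

Independence of two coordinates can be recognized from rank patterns of small samples by expanding an integrated square [2, 13]. Král' and Pikhurko [16] showed that patterns of four points suffice. We use this device too, but match counts reveal much less than rank patterns. For two components and unweighted sets they reveal only the Kendall distribution of the pair of hash values [11], which in general does not determine their joint law [18].

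Weights supply the missing information. We show that match counts force the hash values to be infinitely divisible with respect to minima, in the sense of [1]. For such laws, pairwise independence is known to imply mutual independence [19]. Lemma 4 is a quantitative substitute for that fact.

### 1.3 Results

For real weights, the mean, the variance, and one higher moment of $C$ force any $r$ components to be independent on bags with fixed element weights (Theorem 1). The higher moment need not even have its binomial value. It only has to be a function of $J$.

For discrete weights, independence is forced up to an error proportional to the granularity of the weights (Theorem 2). Theorem 3 is a version for finitely many test cases with approximately correct variance. Theorem 4 shows that the rate in Theorem 2 is optimal and that rigidity fails for sets. Theorem 5 shows that the restriction to fixed element weights cannot be removed.

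## 2 Preliminaries

Our plan is to compare one heavy element with many light elements of the same total weight. Exchanging them does not change $J$, so the match count must not notice the exchange. Among many light elements, however, different components almost always select different elements, which makes the components nearly independent. To use this argument for an arbitrary algorithm, we first recover hash values from collisions alone.

### 2.1 Signature Schemes

Let $D=\mathbb N$, and let $V\subset(0,\infty)$ be the set of admissible nonzero weights. Bags are nonempty. A *scheme* is any random assignment of signatures to bags. It is *symmetric* if the joint law of the events $h_i(A)=h_i(B)$ is invariant under finite permutations of $D$. This holds whenever element names enter the computation only through an ideal hash function. We make no other structural assumption. In particular, elements may share randomness.

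For $2\le r\le m$ we consider the following conditions, each required for all pairs of bags:

- **(C1)** $\mathbb E\,C=mJ$.
- **(C2)** $\operatorname{Var}C=mJ(1-J)$.
- **(C3)** $\mathbb E\binom Cr$ is a function of $J$ alone.

Binomial counts satisfy all three. For $r=2$, (C3) follows from (C1) and (C2). For $r=m$, it says that the probability of identical signatures depends only on $J$.

Given $w:D\to V$, a *sub-bag* of $w$ is a bag in which each element $d$ has weight $0$ or $w(d)$. Examples are ordinary sets and sets of words weighted by inverse document frequency. We write $A+B$ for the union of bags with disjoint supports, and $d{:}v$ for the bag containing only $d$ with weight $v$. Each argument uses only countably many weights, so almost sure statements hold for all relevant bags simultaneously.

### 2.2 Winners

**Lemma 1.** *Assume (C1). Almost surely, for every component $i$, every bag $A$ has a unique element $d$, its winner, with $h_i(A)=h_i(d{:}w_A(d))$. For $d\neq e$, write $(d,v)\prec_i(e,v')$ if $d$ wins in $d{:}v+e{:}v'$. This relation is transitive on distinct elements, and the winner of a bag is its first element. Two sub-bags of the same $w$ match in component $i$ exactly if they have the same winner.*

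*Proof.* Disjoint bags $A,B$ never match, because $J=0$. Hence the events $h_i(A+B)=h_i(A)$ and $h_i(A+B)=h_i(B)$ are disjoint. Summed over $i$, their probabilities give $mJ(A,A+B)+mJ(B,A+B)=m$. So exactly one of them occurs for each $i$. Induction gives a winner, which is unique because singletons on different elements never match.

Let $d$ win in $A$, and split $A=P+R$, where $P$ contains $d$ and one other element. If $R$ is nonempty, $h_i(R)$ is the hash of a singleton on an element other than $d$. Therefore $h_i(A)=h_i(P)$, and $d$ also wins in $P$. Applied to bags of three elements, this excludes cycles. The last claim follows because a bag has the same hash as its winner. ∎

### 2.3 Keys

**Lemma 2.** *Let a symmetric scheme satisfy (C1). There are random keys $K_i(d,v)$ and a σ-field $\mathcal G$ such that, almost surely:*

1. *the arrays $(K_i(d,v))_{i,v}$, $d\in D$, are independent and identically distributed given $\mathcal G$;*
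2. *given $\mathcal G$, each $K_i(d,v)$ is exponential with rate $v$;*
3. *for $d\ne e$, we have $(d,v)\prec_i(e,v')$ exactly if $K_i(d,v)<K_i(e,v')$.*

*Proof.* Fix a reference weight $v_0\in V$. Let $X_i(d,v)$ be the limiting frequency of the elements $e$ with $(e,v_0)\prec_i(d,v)$. It exists because the corresponding indicators are exchangeable. The arrays $(X_i(d,v))_{i,v}$ are exchangeable in $d$, so de Finetti's theorem [15] makes them conditionally independent and identically distributed. Let $\mathcal G$ be generated by their common conditional law.

By transitivity, $(d,v)\prec_i(e,v')$ implies $X_i(d,v)\le X_i(e,v')$. Thus $X_i$ represents the order except possibly at ties.

On elements of weight $v_0$, symmetry makes the order uniformly random on every finite set. It therefore has the law of the order of independent uniform variables, and the limiting frequencies recover those variables. Hence the $X_i(d,v_0)$ are independent and uniform, and their conditional law is uniform as well. In particular, ties involving an element of weight $v_0$ have probability zero.

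For general $v$, put $\alpha=v/v_0$ and $S_i(x)=\mathbb P(X_i(d,v)>x\mid\mathcal G)$. Let $A$ be one element of weight $v_0$. Let $B$ contain in addition $n$ elements of weight $v_0$ and $j$ of weight $v$. Then (C1) reads

$$\sum_i\mathbb E\int_0^1(1-x)^nS_i(x)^j\,dx=m\int_0^1(1-x)^{n+j\alpha}\,dx .$$

By polynomial approximation, $n$ may be replaced by $\alpha$. The cases $(n,j)=(0,2)$ and $(\alpha,1)$ then give

$$\sum_i\mathbb E\int_0^1\big(S_i(x)-(1-x)^\alpha\big)^2dx=0 .$$

By monotonicity, $S_i(x)=(1-x)^\alpha$ for all $x$. This excludes all ties, and $K_i=-\ln(1-X_i)/v_0$ has the required properties. ∎

Each single component is therefore an ideal minwise hash on sub-bags. It remains to determine how the keys of one element in different components are related.

## 3 Rigidity

Throughout this section the scheme is symmetric and satisfies (C1). For $T\subseteq\{1,\dots,m\}$, let $\mu_{T,v}$ be the conditional law of $(K_i(d,v))_{i\in T}$ given $\mathcal G$. Its survival function $S_{T,v}$ is continuous, because the marginals are. Let $\nu_{T,A}$ be the conditional law of the coordinatewise minimum of the key vectors of a bag $A$.

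The bags $A$ and $A+R$ match in component $i$ exactly if the smallest key belongs to $A$. Summing over all sets of $r$ components gives

$$b_r(A,A+R):=\mathbb E\binom{C(A,A+R)}{r}=\sum_{|T|=r}\mathbb E\int\prod_{e\in R}S_{T,w_R(e)}\;d\nu_{T,A}. \tag{1}$$

### 3.1 Splitting of Elements

Let $\varepsilon$ and $v=L\varepsilon$ belong to $V$, where $L$ is an integer. For $j=0,1,2$, let $R_j$ consist of $j$ elements of weight $v$ and $(2-j)L$ elements of weight $\varepsilon$, all outside $A$. The three pairs $(A,A+R_j)$ have the same similarity, and (1) gives

$$b_r(A,A+R_2)-2b_r(A,A+R_1)+b_r(A,A+R_0)=\sum_{|T|=r}\mathbb E\int\big(S_{T,v}-S_{T,\varepsilon}^L\big)^2d\nu_{T,A}. \tag{2}$$

Every term on the right is nonnegative. This is why dependencies among different components cannot cancel.

**Lemma 3.** *Under (C3), almost surely $S_{T,v}=S_{T,\varepsilon}^L$ for every $T$ with $|T|=r$.*

*Proof.* The left side of (2) vanishes. So the continuous function $\Delta=S_{T,v}-S_{T,\varepsilon}^L$ vanishes on the support of $\nu_{T,A}$ for every bag $A$ of $r$ elements with weights in $\{\varepsilon,v\}$.

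Let $\Sigma$ be the union of the supports of $\mu_{T,v}$ and $\mu_{T,\varepsilon}$. The coordinatewise minimum of any $r$ points of $\Sigma$ lies in the support of one of these $\nu_{T,A}$, and is therefore a zero of $\Delta$.

Now take any $x$. If no $y\in\Sigma$ satisfies $y\ge x$ coordinatewise, both survival functions vanish at $x$. Otherwise, let $x^+$ be the coordinatewise infimum of these $y$. It is a limit of minima of $r$ points of $\Sigma$, so $\Delta(x^+)=0$. The same points of $\Sigma$ dominate $x$ and $x^+$, and the marginals have no atoms. Hence $\Delta(x)=\Delta(x^+)=0$. ∎

Given $\mathcal G$, the key vector of a heavy element is thus distributed as the minimum of $L$ independent key vectors of light elements.

### 3.2 Decoupling of Minima

The coordinates of such a minimum are nearly independent if they are rarely attained by the same vector. Write $L'=\lfloor(L-1)/2\rfloor$.

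**Lemma 4.** *Let $X^1,\dots,X^L$ be independent and identically distributed vectors in $\mathbb R^r$ with continuous marginals, and let $M$ be their coordinatewise minimum. Let $S_{ij}$ be the joint survival function of coordinates $i$ and $j$ of $X^1$, and put $Z_{ij}=S_{ij}(X^1_i,X^1_j)$. The total variation distance between the law of $M$ and the product of its marginals is at most*

$$\sum_{i<j}\Big(L\,\mathbb EZ_{ij}^{L-1}+L\,\mathbb EZ_{ij}^{L'}+\frac5L\Big).$$

*Proof.* We may assume that the marginals are uniform on $[0,1]$. By the triangle inequality it suffices, for each $j$, to couple $M_j$ with a copy $M_j'$ that is independent of $(M_i)_{i<j}$, and to sum the probabilities of disagreement.

Let $I$ be the set of indices attaining $M_1,\dots,M_{j-1}$, and let $\Gamma=\{x:x_i>M_i\text{ for all }i<j\}$. Given $I$ and $(X^a)_{a\in I}$, the other vectors are independent and have the original law conditioned on $\Gamma$.

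We generate them from a fresh independent sample $Y^1,\dots,Y^L$ of the original law. For $a\notin I$, set $X^a=Y^a$ if $Y^a\in\Gamma$. Otherwise *redraw* $X^a$ from the conditioned law. Put $M_j'=\min_aY^a_j$, and let $a^*$ and $b^*$ be the indices attaining $M_j$ and $M'_j$. The two minima agree unless one of the following four events occurs.

1. *$a^*\in I$.* The same index attains $M_i$ and $M_j$ with probability $L\,\mathbb EZ_{ij}^{L-1}$. We sum this over $i<j$.

2. *$b^*\in I$.* Since $b^*$ is uniform and independent of $I$, the probability is at most $(j-1)/L$.

3. *$a^*$ is redrawn.* Given $I$ and $(X^a)_{a\in I}$, the set of redrawn indices is independent of the resulting vectors. Each index is redrawn with probability at most $\sum_{i<j}M_i$, whose expectation is $(j-1)/(L+1)$.

4. *$b^*$ is redrawn.* Then $Y^{b^*}_i\le M_i$ for some $i<j$. For fixed $i$, this has probability
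$$L\,\mathbb E\big[(1-X^1_i)^L(1-X^1_j)^{L-1}\big]\le L\,\mathbb E\,p^{L-1},\qquad p=(1-X^1_i)(1-X^1_j).$$
We have $Z_{ij}\ge1-X^1_i-X^1_j\ge2\sqrt p-1$, which is at least $p^2$ when $p\ge1/2$. Therefore $p^{L-1}\le Z_{ij}^{L'}+2^{1-L}$.

Adding the four bounds and using $L\,2^{1-L}\le3/L$ proves the lemma. ∎

We apply Lemma 4, given $\mathcal G$, to the keys of elements of weight $\varepsilon$. Let $A$ be one such element and let $R$ contain $n$ more. Then (1) becomes

$$b_2(A,A+R)=\sum_{i<j}\mathbb EZ_{ij}^n,\qquad J=\frac1{n+1}. \tag{3}$$

Under (C2), $b_2=\binom m2J^2$. The average of $\mathbb EZ_{ij}^n$ over all pairs of components is thus $(n+1)^{-2}$. Since $L'+1\ge L/2$, a summand in Lemma 4 is on average at most $(1+4+5)/L$.

Let $\pi_{T,v}$ be the law of independent exponential variables of rate $v$ indexed by $T$. Combining Lemmas 3 and 4, we obtain under (C1)–(C3)

$$\binom mr^{-1}\sum_{|T|=r}\mathbb E\,d_{\mathrm{TV}}(\mu_{T,v},\pi_{T,v})\le\binom r2\frac{10}L\le\frac{5r^2}{L}. \tag{4}$$

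### 3.3 Real Weights

**Theorem 1.** *Suppose that $v/2\in V$ whenever $v\in V$, as for $V=(0,\infty)$ or $V=(0,1]$. Let a symmetric scheme satisfy (C1)–(C3). Then for every $w:D\to V$ and every set $T$ of $r$ components, the keys $K_i(d,w(d))$, $i\in T$, $d\in D$, are independent. On the sub-bags of $w$, these components therefore have exactly the joint collision law of $r$ independent ideal minwise hashes.*

*Proof.* For fixed $v$, inequality (4) holds for $L=2,4,8,\dots$. Hence $\mu_{T,v}=\pi_{T,v}$ almost surely. The conditional law of the keys in question is then a fixed product law, which is also their unconditional law. Lemmas 1 and 2 translate keys into collisions. ∎

In particular, an unbiased scheme with MSE $J(1-J)/m$ on all pairs has pairwise independent components on sub-bags. If the probability of identical signatures also depends only on $J$, then all $m$ components are independent there.

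Symmetry can be replaced by random naming of the elements, as in the experiments of [10]. Consider arbitrary schemes on finite universes of growing size that satisfy (C1)–(C3) under random naming. By compactness, their collision patterns on any countable family of bags have weakly convergent subsequences. Every limit is a symmetric scheme satisfying (C1)–(C3). So the collision law of any $r$ components on a fixed finite family of randomly named sub-bags converges to the ideal one.

### 3.4 Discrete Weights

**Theorem 2.** *Let a symmetric scheme satisfy (C1)–(C3). Let $\varepsilon\in V$, and let $w(1),\dots,w(n)\in V$ be integer multiples of $\varepsilon$. Consider the joint collision law of $r$ components on all sub-bags of these $n$ elements. Averaged over the choice of components, its total variation distance from the ideal law is at most*

$$5r^2\sum_{d=1}^n\frac{\varepsilon}{w(d)} .$$

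*Proof.* Given $\mathcal G$, the elements have independent keys, so the distances of their key laws from the ideal ones add up at most. Apply (4) to each element. Averaging over $\mathcal G$ and passing from keys to collisions cannot increase the distance. ∎

## 4 Verification by Test Cases

We now examine what tests of the kind used in [10] can and cannot show. A test case is written as a list of weight pairs $(w_A(d),w_B(d))$, with exponents denoting repetition.

### 4.1 Five Test Cases

Let $1,L\in V$ for an integer $L\ge3$, and consider the following cases.

| Test case | $J$ |
|---|---|
| $\{(1,1)^L,(0,1)^{2L}\}$ | $1/3$ |
| $\{(1,1)^L,(0,1)^L,(0,L)\}$ | $1/3$ |
| $\{(1,1)^L,(0,L)^2\}$ | $1/3$ |
| $\{(1,1),(0,1)^{L-1}\}$ | $1/L$ |
| $\{(1,1),(0,1)^{L'}\}$ | $1/(L'+1)$ |

For $T=\{i,j\}$, let $P(s,t)=e^{-L(s+t)}$ be the survival function of $\pi_{T,L}$. We measure dependence by

$$\rho_{ij}=\mathbb E\int(S_{T,L}-P)^2\,d\pi_{T,L},$$

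the expected Blum–Kiefer–Rosenblatt coefficient [2]. If it vanishes, the two components are independent on elements of weight $L$.

**Theorem 3.** *Let a symmetric scheme satisfy (C1). Suppose that on these five cases its MSE lies between $(1-\delta)J(1-J)/m$ and $(1+\delta)J(1-J)/m$. Then*

$$\binom m2^{-1}\sum_{i<j}\rho_{ij}\le\frac{11\,\delta}{m-1}+\frac{30}L .$$

*Proof.* Under (C1),

$$\mathrm{MSE}=\frac{J(1-J)}m+\frac{m-1}{m}\Big(\frac{b_2}{\binom m2}-J^2\Big).$$

On each case, $b_2/\binom m2$ therefore differs from $J^2$ by at most $\delta J(1-J)/(m-1)$.

Let $\nu=\nu_{T,A}$, where $A$ consists of $L$ elements of weight $1$. Its survival function is $S_{T,1}^L$. By (2) and the first three cases, the average over $T$ of $\mathbb E\int(S_{T,L}-S_{T,1}^L)^2d\nu$ is at most $8\delta/(9(m-1))$.

Put $\eta=d_{\mathrm{TV}}(\nu,\pi_{T,L})$. By Lemma 4, equation (3) and the last two cases, the average of $\mathbb E\eta$ is at most $10/L+3\delta/(m-1)$. Since $|S_{T,1}^L-P|\le\eta\le1$,

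$$\int(S_{T,L}-P)^2d\pi_{T,L}\le\int(S_{T,L}-P)^2d\nu+\eta\le2\int(S_{T,L}-S_{T,1}^L)^2d\nu+3\eta .$$

Averaging gives the claim. ∎

The order $\delta/m$ cannot be improved. If ideal components are duplicated in pairs, then $\delta=1$ and the average of $\rho_{ij}$ is $1/(90(m-1))$.

### 4.2 Sets and Multisets

Light elements are essential. Without them, even complete knowledge of the match indicators of every pair of bags is insufficient.

**Theorem 4.** *There is a constant $c>0$ with the following property. For every $L\ge1$ and every even $m$, there is a symmetric scheme with $V=\mathbb N$ in which the $m$ match indicators of every pair of bags are independent with success probability $J$. Nevertheless, for the bags $A=\{1\}$, $B=\{1,2\}$ and $B'=\{1,3,4\}$, with all weights equal to $L$, the covariance*

$$\kappa=\operatorname{Cov}\big(\mathbb 1(h_1(A)=h_1(B)),\ \mathbb 1(h_2(A)=h_2(B'))\big)$$

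*satisfies $|\kappa|\ge c/L$. Either sign can be obtained.*

*Proof.* We construct two components and take $m/2$ independent copies. The idea is to perturb the independent law and then repair its Kendall distribution by a distortion. The effect of a distortion is computed as for Archimax copulas [5].

*Construction.* Fix a smooth, symmetric, nonzero function $\chi\ge0$ supported in $[1,2]^2$. For small $|\tau|$, define on $[0,\infty)^2$

$$g=(\partial_s-\partial_t)^2\chi,\qquad G(s,t)=s+t+\tau g(s,t).$$

Let $t_\ell(s)$ solve $G(s,t)=\ell$ for $0\le s\le\ell$, and put

$$\Phi(\ell)=\int_0^\ell G_s(s,t_\ell(s))\,ds .$$

This function is smooth in $(\tau,\ell)$ and equals $\ell$ for $\ell\notin[1,5]$. Its derivative in $\tau$ at $\tau=0$ is $\int_0^\ell g_s(s,\ell-s)\,ds$. That integral vanishes, because $g_s$ is the derivative along the line $s+t=\ell$ of a function supported in $[1,2]^2$. Hence $\Phi-\ell$ and $\Phi'-1$ are $O(\tau^2)$ uniformly.

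Define

$$\theta(\ell)=\ell\exp\int_0^\ell\Big(\frac1{\Phi(x)}-\frac1x\Big)dx,\qquad H=\theta\circ G .$$

Then $\theta'\Phi=\theta$, $\theta'=1+O(\tau^2)$ and $\theta''=O(\tau^2)$. Consequently $H_s,H_t=1+O(\tau)$ and $H_{st}=O(\tau)$, all uniformly. For $|\tau|\le c_0/L$ with a small absolute constant $c_0$,

$$\partial_s\partial_t\,e^{-H/L}=L^{-2}(H_sH_t-LH_{st})\,e^{-H/L}>0 .$$

The function $e^{-H/L}$ equals $1$ at the origin and tends to $0$ as either argument grows. It is therefore the survival function of a pair of keys with a density.

As in [12], replace an element of weight $v$ by $v$ numbered copies. Give every copy an independent pair of keys with this law. Component $i$ returns the copy with the smallest $i$-th key.

*Match indicators.* Substituting $\ell=G(s,t)$ for $t$ gives, for every $\lambda>0$,

$$\iint H_sH_t\,e^{-\lambda H}ds\,dt=\int_0^\infty\theta'^2\,\Phi\,e^{-\lambda\theta}d\ell=\int_0^\infty\theta\,\theta'e^{-\lambda\theta}d\ell=\lambda^{-2}. \tag{5}$$

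Suppose two bags share $\alpha L>0$ copies, and $\beta L$ further copies belong to just one of them. Each component matches with probability $J=\alpha/(\alpha+\beta)$. Integration by parts in $t$ and (5) show that both match with probability

$$\iint e^{-\beta H}\,\partial_s\partial_te^{-\alpha H}\,ds\,dt=\frac{\alpha}{\alpha+\beta}-\alpha\beta\iint H_sH_t\,e^{-(\alpha+\beta)H}ds\,dt=J^2 .$$

The two indicators are thus independent. Disjoint bags never match.

*Dependence.* The smallest keys $(X,Y)$ of an element of weight $L$ have survival function $e^{-H}$, with marginals $e^{-\theta(s)}$ and $e^{-\theta(t)}$. Conditioning on the keys of element $1$ gives $\kappa=\operatorname{Cov}(e^{-\theta(X)},e^{-2\theta(Y)})$. By Hoeffding's covariance formula,

$$\begin{aligned}\kappa&=\iint\big(e^{-H}-e^{-\theta(s)-\theta(t)}\big)\,2\theta'(s)\theta'(t)\,e^{-\theta(s)-2\theta(t)}\,ds\,dt\\&=-2\tau\iint g\,e^{-2s-3t}ds\,dt+O(\tau^2)=-2\tau\iint\chi\,e^{-2s-3t}ds\,dt+O(\tau^2).\end{aligned}$$

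The last integral is positive. Taking $\tau=\pm c_0/L$, with $c_0$ reduced if necessary, completes the proof. ∎

This shows that the rate $1/L$ in Theorem 2 is optimal. For $L=1$ it gives a scheme for ordinary sets with exactly binomial match counts and dependent components. Test cases with binary weights alone therefore cannot certify independence, however many are used.

The hidden dependence affects ranking. Since $\chi$ is symmetric, exchanging the two components leaves $\kappa$ unchanged. A single component matches on $(A,B)$, on $(A,B')$, and on both with probabilities $1/2$, $1/3$ and $1/4$. Hence

$$\operatorname{Var}\big(\hat J(A,B)-\hat J(A,B')\big)=\frac1m\Big(\frac{11}{36}-2\kappa\Big),$$

whereas independent components have $\kappa=0$. For sets, this variance changes by a constant factor for every even $m$, although each estimate separately has exactly the ideal distribution.

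### 4.3 Varying Weights

Theorem 1 gives independence when each element has one nonzero weight. It does not extend to two.

**Theorem 5.** *For $V=(0,\infty)$ and $m=2$ there is a symmetric scheme with binomial match counts whose components are dependent on a family of four bags. Only one element takes two different nonzero weights in this family.*

*Proof.* We start from the continuous form of BagMinHash. For each element and component, take a unit-rate Poisson process on $(0,\infty)^2$, with coordinates called position and height. A bag is hashed to the lowest point whose position is at most the weight of its element.

For one element, let $(y_i(v),K_i(v))$ be the lowest point of component $i$ with position at most $v$. We call it the *state* at $v$. Whether two bags match in component $i$ is determined by the states at the weights $\max(w_A(d),w_B(d))$.

We now couple the two components, independently for each element. If $y_1(2)>1$, put $\xi=K_1(1)-K_1(2)$. Otherwise let $\xi$ be a fresh exponential variable of rate $1$. By memorylessness, $\xi$ is exponential with rate $1$. It is independent of the state of component $1$ at weight $2$ together with all its points at larger positions.

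Use $\xi$ as the height of the lowest point of component $2$ over $(2,3]$, and generate the rest of that process with fresh randomness. Each component still uses a Poisson process. For $v\le2$, the state of component $2$ does not involve $\xi$. For $v>2$, the state of component $1$ is independent of $\xi$. So the two states are independent at every weight, and all match counts are binomial.

On the other hand,

$$K_1(1)=K_1(2)+\xi\,\mathbb 1(y_1(2)>1),\qquad K_2(3)=\min(K_2(2),\xi).$$

Given $\xi$, the variables $e^{-K_1(1)}$ and $e^{-K_2(3)}$ are independent, and both conditional means decrease strictly in $\xi$. Their covariance is therefore positive. For distinct elements $d,e,f$, it equals the covariance of the events $h_1(d{:}1)=h_1(d{:}1+e{:}1)$ and $h_2(d{:}3)=h_2(d{:}3+f{:}1)$. ∎

## 5 Conclusion

For real weights, the statistics of match counts determine the joint behavior of signature components on all bags with fixed element weights. Passing the variance check of [10] on all pairs forces pairwise independence there, and binomial counts force full independence. For sets the same checks are insufficient, and integer weights interpolate between the two cases at the optimal rate $1/L$. Test suites that aim at independence should therefore include cases in which one heavy element is exchanged for many light ones. Theorem 3 assumes exact unbiasedness, and a version that tolerates a small bias remains open.

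## References

1. A. A. Balkema, S. I. Resnick. Max-infinite divisibility. *J. Appl. Probab.* 14, 1977.
2. J. R. Blum, J. Kiefer, M. Rosenblatt. Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* 32, 1961.
3. A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
4. A. Z. Broder, M. Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. *Random Struct. Algorithms* 18, 2001.
5. P. Capéraà, A.-L. Fougères, C. Genest. Bivariate distributions with given extreme value attractor. *J. Multivariate Anal.* 72, 2000.
6. T. Christiani. DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547, 2020.
7. J. K. Dagsvik. What independent random utility representations are equivalent to the IIA assumption? *Theory and Decision* 80, 2016.
8. S. Dahlgaard, M. B. T. Knudsen, M. Thorup. Fast similarity sketching. *FOCS*, 2017.
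9. O. Ertl. SuperMinHash – A new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698, 2017.
10. O. Ertl. BagMinHash – Minwise hashing algorithm for weighted sets. *KDD*, 2018. arXiv:1802.03914.
11. C. Genest, L.-P. Rivest. Statistical inference procedures for bivariate Archimedean copulas. *J. Amer. Statist. Assoc.* 88, 1993.
12. T. Haveliwala, A. Gionis, P. Indyk. Scalable techniques for clustering the web. *WebDB*, 2000.
13. W. Hoeffding. A non-parametric test of independence. *Ann. Math. Statist.* 19, 1948.
14. S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. *ICDM*, 2010.
15. O. Kallenberg. *Probabilistic Symmetries and Invariance Principles.* Springer, 2005.
16. D. Král', O. Pikhurko. Quasirandom permutations are characterized by 4-point densities. *Geom. Funct. Anal.* 23, 2013.
17. X. Li, P. Li. C-MinHash: Rigorously reducing K permutations to two. arXiv:2109.03337, 2021.
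18. R. B. Nelsen, J. J. Quesada-Molina, J. A. Rodríguez-Lallena, M. Úbeda-Flores. Kendall distribution functions. *Statist. Probab. Lett.* 65, 2003.
19. S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes.* Springer, 1987.
20. A. Shrivastava. Optimal densification for fast and accurate minwise hashing. *ICML*, 2017.
21. J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psychol.* 15, 1977.
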